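# Nearly Linear Uncrossing and the Limits of Approximate Submodularity in Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many applications of submodularity rest on uncrossing: two overlapping sets are replaced by their union and intersection until the family is laminar. For an approximately submodular function every such step incurs an error, and the classical bounds on the number of steps are quadratic. We prove that any $m$ sets can be made laminar in at most $3m\log_2^3 m$ steps, whatever the size $n$ of the ground set. This is optimal up to the power of the logarithm. It follows that the min–max theorems for Dilworth truncation, polymatroid intersection and kernel systems survive an error $\epsilon$ in the submodular inequality, at a cost of $O(\epsilon\log^3 n)$ per constraint. We also show where this robustness ends. Crossing families can require $\Theta(m^2)$ steps and lose $\Omega(\epsilon\sqrt n)$ per constraint. For a general $m$-term inequality that is valid for submodular functions, the worst-case loss is $2^{\Theta(m)}\epsilon$.

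***Keywords—*** Approximate submodularity, uncrossing, laminar families, valid inequalities

## 1 Introduction

Much of discrete optimization consists of drawing global conclusions from one local inequality. Let $\Omega$ be a set of $n$ elements. A function $f:2^\Omega\to\mathbb R$ is *submodular* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq\Omega$. Ajayi, Lee and Schaefer (2019) [1] measure how badly this inequality can fail, and they argue that the analytical tools of submodular optimization remain usable when the failure is small. Their results on the Lovász extension and on epigraph inequalities multiply the local error by $n$. In this paper, we ask how far this program can be taken. The error in a conclusion is governed by the number of times its proof uses submodularity, so the question is how short such proofs can be.

The main proof technique is uncrossing. It turns a dual solution into one with laminar or cross-free support, and it underlies the min–max theorems of Edmonds (1970) [6], Edmonds and Giles (1977) [7], and Frank (1979) [8]. A family of $m$ sets can be made laminar in $O(\min\{m^2,mn\})$ steps by standard arguments. Hurkens, Lovász, Schrijver and Tardos (1988) [11], Karzanov (1996) [12], and Hirai (2016) [10] give polynomial bounds for weighted families and for more general uncrossing games. If disjoint sets could also be uncrossed, a sorting network [2] would produce a chain in $O(m\log m)$ steps. For laminar families that move is unavailable, and the permitted moves change after every step. To our knowledge, no subquadratic bound in terms of $m$ was known.

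One might hope to avoid inspecting proofs altogether, by replacing $f$ with a nearby submodular function. Chierichetti, Dasgupta and Kumar (2020) [5] show that a function with error $\epsilon$ is within $O(\epsilon n^2)$ of a submodular one, and that the distance can be $\Omega(\epsilon\sqrt n)$. However, a valid inequality often involves only a few function values. This leaves room for a general principle under which every $m$-term inequality loses only $\mathrm{poly}(m)\,\epsilon$. We show that no such principle holds. The results are as follows.

- In Section 3, we prove that $O(m\log^3 m)$ uncrossing steps suffice to reach a laminar family. They can be found in time nearly linear in the size of the incidence matrix.
- In Section 4.1, we deduce that laminar duality and total dual integrality are stable, with polylogarithmic loss, on intersecting families. Section 4.2 shows that the corresponding stability fails on crossing families.
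- In Section 4.3, we determine the worst-case loss of an $m$-term inequality to be $2^{\Theta(m)}$.

Several ingredients are borrowed. The link between submodularity and circuits of union–intersection gates appears in [4, 16]. We use the merging network of Batcher (1968) [3], on a doubling schedule of the kind used for oblivious Turing machines [14] and oblivious priority queues [18]. The averaging argument behind Section 4.3 adapts one of Razborov (1992) [15].

## 2 Approximate Submodularity Metrics and Uncrossing

Logarithms are to base 2, and $x(S)=\sum_{s\in S}x_s$.

### 2.1 Notions of Approximate Submodularity

**Definition 1** (Ajayi, Lee and Schaefer 2019 [1]). The *global submodularity distance* of $f:2^\Omega\to\mathbb R$ is
$$\mathcal E[f]=\max_{A,B\subseteq\Omega}\ f(A\cup B)+f(A\cap B)-f(A)-f(B).$$

Sets $A$ and $B$ *overlap* if $A\cap B$, $A\setminus B$ and $B\setminus A$ are nonempty. They *cross* if, in addition, $A\cup B\ne\Omega$. A collection $\mathcal C$ of nonempty sets is an *intersecting family* (resp., *crossing family*) if it contains the union and intersection of any two members that overlap (resp., cross).

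**Definition 2.** For a function $f$ on an intersecting family $\mathcal C$, let $\mathcal E_\cap[f]$ be the least $\epsilon\ge0$ such that
$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)+\epsilon$$
for all overlapping $A,B\in\mathcal C$. On a crossing family, define $\mathcal E_\times[f]$ in the same way using crossing pairs.

If $f$ is defined on all of $2^\Omega$, both quantities are at most $\mathcal E[f]$.

### 2.2 Classical Bounds on Uncrossing

The families that we uncross are finite multisets of nonempty sets. A family is *laminar* if no two members overlap, and *cross-free* if no two cross. The *degree* of an element is the number of members that contain it, and the *depth* of the family is the largest degree.

An *uncrossing step* replaces two overlapping members by their union and intersection. It preserves the number of members and all degrees. If $\mathcal F$ has its members in an intersecting family $\mathcal C$, and $t$ steps turn $\mathcal F$ into $\mathcal F'$, then every $f:\mathcal C\to\mathbb R$ satisfies
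$$\sum_{S\in\mathcal F'}f(S)\le\sum_{S\in\mathcal F}f(S)+t\,\mathcal E_\cap[f].\tag{1}$$

The following bounds are standard; see [9] for the first in the language of comparator circuits.

**Lemma 1.** *(i) Every sequence of uncrossing steps on $m$ sets has length at most $\binom m2$. (ii) A laminar family together with one further set $E$ can be made laminar in at most $2|E|-2$ steps.*

## 3 Uncrossing in Nearly Linearly Many Steps

Our main result replaces the bounds of Lemma 1 by a nearly linear one.

**Theorem 1.** *A family of $m$ sets of depth $d$ can be made laminar in at most $3m\log^3d$ uncrossing steps. The steps can be found and performed in time $O(mn\log^3(2d))$.*

Since $d\le m$, the number of steps does not depend on the ground set. The proof is a recursion on the following lemma, which separates the family into two parts that never interact again. The entire cost is charged to the inner part, whose depth drops by a constant factor.

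**Lemma 2.** *Let a family have depth $d\ge2$. There are a set $X$ and a sequence of uncrossing steps after which the family divides into nonempty subfamilies $\mathcal F_{\rm in}$ and $\mathcal F_{\rm out}$ such that:*

1. *every member of $\mathcal F_{\rm in}$ is contained in $X$;*
2. *every member of $\mathcal F_{\rm out}$ contains $X$ or is disjoint from $X$;*
3. *$\mathcal F_{\rm in}$ has depth at most $3d/4$;*
4. *the number of steps is at most $|\mathcal F_{\rm in}|\log^2d$.*

To find $X$, we select a pool of sets through one element of maximum degree and let $X$ be their intersection. Any other set that straddles $X$ is uncrossed with $X$. This may enlarge $X$ and start a long cascade, but it affects each set outside the pool only once. The difficulty is that $X$ must be present as an actual member at every stage of the cascade. Recomputing it naively takes order $d$ steps, whereas a fixed schedule of merges maintains it in $O(\log^2d)$ amortized steps.

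Some logarithmic factor is necessary, by the usual lower bound for sorting.

**Proposition 1.** *If $d$ divides $m$, some family of $m$ sets of depth $d$ requires at least $m\log(d/e)$ steps to become laminar.*

Theorem 1 also makes any family of undirected cuts cross-free: represent each cut by the side that avoids a fixed element.

## 4 Valid Inequalities for Approximately Submodular Functions

### 4.1 Systems on Intersecting Families

For an exactly submodular system, infeasibility is always witnessed by a laminar subsystem. The next theorem is a robust form of this fact. Here $g_x(S)$ should be read as the slack at $x$ of the constraint indexed by $S$. Set
$$\rho=1+3\log^3\big(2n(p+1)\big),$$
where $p$ is the number of variables.

**Theorem 2.** *Let $\mathcal C$ be an intersecting family on $\Omega$, and let $K\subseteq\mathbb R^p$ be convex. For $x\in K$, let $g_x:\mathcal C\to\mathbb R$ depend affinely on $x$ and satisfy $\mathcal E_\cap[g_x]\le\epsilon$. Suppose that for every laminar $\mathcal L\subseteq\mathcal C$, some $x\in K$ has $g_x\ge0$ on $\mathcal L$. Then some $x\in K$ has $g_x\ge-\rho\epsilon$ on all of $\mathcal C$.*

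Lemma 1(ii) alone would give $2n$ in place of $\rho$. A polylogarithmic bound cannot be obtained by passing to a nearby submodular function, because of the lower bound in [5].

To state the consequence for linear programs, let $K_0$ be $\mathbb R^p$ or $\mathbb R^p_+$. Let $f:\mathcal C\to\mathbb R$, and let the vectors $a_S\in\mathbb R^p$ be such that $S\mapsto-a_S^\top x$ has $\mathcal E_\cap=0$ for every $x\in K_0$. Define
$$z(\delta)=\max\{c^\top x \mid x\in K_0,\ a_S^\top x\le f(S)+\delta\ \text{ for all }S\in\mathcal C\}.$$

**Corollary 1.** *If $z(0)$ is finite, the dual of the program defining $z(0)$ has a feasible solution $y$ with laminar support such that*
$$z(0)\le\sum_{S\in\mathcal C}y_Sf(S)\le z\big(\rho\,\mathcal E_\cap[f]\big).$$
*If $c$ is integral and the rows $a_S$ of every laminar subfamily form a totally unimodular matrix, then $y$ can be chosen integral.*

**Example 1.** In each of the following systems, the laminar subsystems are totally unimodular (see [8, 17]) and $\rho=O(\log^3n)$.

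- *Dilworth truncation.* Let $\mathcal C$ contain all nonempty sets, and take $a_S^\top x=x(S)$, $K_0=\mathbb R^\Omega$ and $c=\mathbf 1$. Integral dual solutions are partitions of $\Omega$. Hence the cheapest partition has cost between $z(0)$ and $z(\rho\,\mathcal E_\cap[f])$.
- *Polymatroid intersection* [6]. Let $\mathcal C$ consist of the nonempty subsets of either of two disjoint copies of $\Omega$. Each copy carries its own function, and both constrain the same vector $x\in\mathbb R^\Omega_+$.
- *Kernel systems* [8]. In a simple digraph on $\Omega$, let $x\ge0$ be indexed by the arcs, and let $-a_S^\top x$ be the total value on the arcs that enter $S$. This includes the cut formulation of arborescences.

### 4.2 Systems on Crossing Families

The exact theory extends from intersecting to crossing families, with cross-free subsystems in place of laminar ones [7]. Theorems 1 and 2 do not extend.

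**Proposition 2.** *Let $k$ be a positive multiple of 4 and let $n=k^2+1$. There is a crossing family $\mathcal C$ on $n$ elements with the following properties.*

1. *Some $2k$ members of $\mathcal C$ require at least $k^2-2k$ steps on crossing pairs to become cross-free.*
2. *There is an $f:\mathcal C\to\mathbb R$ with $\mathcal E_\times[f]=1$ such that every cross-free subsystem of $\{x(S)\le f(S)\mid S\in\mathcal C\}$ has a solution with $x(\Omega)=0$, whereas every $x$ with $x(\Omega)=0$ violates some constraint by at least $k/4$.*

Thus Lemma 1(i) has the correct order for crossing families, and the loss per constraint is $\Omega(\sqrt n)$ in the worst case.

### 4.3 General Inequalities

We now allow any inequality that submodularity implies, however it is proved.

**Definition 3.** Let $\kappa(m)$ be the least number with the following property on every finite ground set. If $\sum_{i=1}^m|a_i|\le1$ and $\sum_{i=1}^m a_ig(S_i)\ge0$ for all submodular $g$, then every set function $f$ satisfies
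$$\sum_{i=1}^m a_if(S_i)\ge-\kappa(m)\,\mathcal E[f].$$

By Lemma 1(i), an inequality obtained by uncrossing $m$ sets loses at most $\binom m2\mathcal E[f]$. The construction in [5] has a loss of order $k$ on about $(k+1)!$ sets, which gives $\kappa(m)=\Omega(\log m/\log\log m)$. The true growth is exponential.

**Theorem 3.** *There is a constant $c_0>0$ such that $2^{c_0m}\le\kappa(m)\le4^m$ for all large $m$. The lower bound is witnessed by increasing functions with $f(\emptyset)=0$.*

For the lower bound, we hide $2^q$ small violations in a function whose global distance is at most 2. Auxiliary elements then allow $O(q)$ function values to certify the sum of these violations. The same inequalities have no short proofs, even for exactly submodular functions.

**Corollary 2.** *For all large $m$, some inequality with at most $m$ terms is valid for all submodular functions but is not a nonnegative combination of fewer than $2^{c_0m}$ submodular inequalities.*

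## 5 Conclusion

Submodular arguments differ sharply in how they respond to error. Laminar uncrossing costs a polylogarithmic amount per set, cross-free uncrossing can cost a linear amount per set, and a general inequality can cost an amount exponential in its number of terms.

We have not determined the power of the logarithm in Theorem 1, which lies between 1 and 3, nor whether $\sqrt n$ is the correct order in Proposition 2. Also, Theorem 1 counts sets with multiplicity. It therefore does not replace the procedures of [10, 11, 12] for weights given in binary, and a nearly linear bound in that model remains open.

## Appendix A. Omitted Proofs

A *comparison* of two sets with a common element puts their intersection in the position of the first and their union in the position of the second. It is an uncrossing step if the sets overlap. Otherwise they are nested, and the family does not change. It therefore suffices to count comparisons.

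### A.1 Uncrossing

**Proof of Lemma 1.** (i) Suppose $A$ and $B$ are uncrossed, and let $C$ be another member. If $C$ is comparable under inclusion with both, then $C\subseteq A\cap B$ or $C\supseteq A\cup B$, so it is comparable with both new sets. If it is comparable with one of them, it is comparable with at least one new set. The new sets are comparable with each other. Hence the number of comparable pairs increases at every step.

(ii) We use induction on $|E|$. Let $Y_1,\dots,Y_k$ be the distinct maximal sets among the members that meet $E$ without containing it. They are pairwise disjoint. If $k=0$, the family is already laminar. Otherwise compare $E$ with $Y_1$, the resulting union with $Y_2$, and so on. This produces $U=E\cup Y_1\cup\dots\cup Y_k$ and the sets $E\cap Y_i$.

The set $U$ overlaps no old member $M$. If $M\supseteq E$, then $M$ contains every $Y_i$. If $M$ meets $E$ without containing it, then $M$ lies in some $Y_i$. If $M$ misses $E$, it contains no $Y_i$, so it lies in one of them or misses all of them.

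Now insert the sets $E\cap Y_i$ one at a time. They are disjoint, nonempty, proper subsets of $E$, so by induction the total is at most $k+\sum_i(2|E\cap Y_i|-2)\le2|E|-2$. $\square$

**Lemma A.1.** *Let $h=2^k$, and let $C_1,\dots,C_h$ have a common element. Suppose that each of $T$ rounds begins by replacing $C_1$ with an arbitrary superset. Using at most $(h/4+T/2)\,k(k+1)$ comparisons in total, one can ensure that $C_1=C_1\cap\dots\cap C_h$ before the first round and at the end of every round.*

**Proof.** The common element stays in all $h$ sets, so every comparison is permitted. On the membership bits of any fixed element, a comparison acts as an ordinary comparator. Batcher's network [3] therefore merges two increasing chains of length $2^i$ into one increasing chain with at most $(i+1)2^i$ comparisons.

First sort all the sets into an increasing chain by repeated merging. This takes at most $hk(k+1)/4$ comparisons.

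For $0\le i<k$, let $M_i$ merge positions $1,\dots,2^i$ with positions $2^i+1,\dots,2^{i+1}$. In round $t$, after $C_1$ is enlarged, perform in increasing order every $M_i$ such that $2^i$ divides $t$. Both inputs of $M_i$ are chains. The first is a single set or has just been sorted by $M_{i-1}$. The second was sorted initially and is left sorted by every merge that touches it. Since $M_i$ is performed at most $T/2^i$ times, the rounds use at most $Tk(k+1)/2$ comparisons.

Fix an element $v$, and call a position a *hole* if its set omits $v$. Let $z_t$ be the number of holes after round $t$, where round 0 is the initial sort. We claim:

> If $0\le j\le k$ and $2^j$ divides $t$, then after round $t$ the first $\min\{2^j,z_t\}$ positions are holes.

We use induction on $t$, and it suffices to consider the largest admissible $j$. If $t=0$ or $j\ge k-1$, the whole list is a chain and the claim holds.

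Otherwise $s=t-2^j$ is divisible by $2^{j+1}$. After round $s$, the first $2^{j+1}$ positions thus contain $\min\{2^{j+1},z_s\}$ holes. Rounds $s+1,\dots,t$ touch only these positions. Comparisons preserve the number of holes and each enlargement fills at most one, so $z_s-z_t\le2^j$. The number of holes left in these positions is
$$\min\{2^{j+1},z_s\}-(z_s-z_t)\ge\min\{2^j,z_t\}.$$
Round $t$ sorts these positions, which proves the claim.

Taking $j=0$ shows that if any set omits $v$, then $C_1$ omits $v$. $\square$

**Proof of Lemma 2.** Let $r$ have degree $d$, and let $h=2^k$ satisfy $d/4<h\le d/2$. Choose $h$ members that contain $r$ and call them the *pool*. Let $X$ always denote the intersection of the current pool. We maintain $C_1=X$ by Lemma A.1.

While some member $A$ outside the pool meets $X$ and is not contained in $X$, compare it with $C_1$. The set $A\cap X$ remains outside the pool, and $A\cup X$ becomes $C_1$. This begins a round of Lemma A.1.

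Comparisons within the pool preserve $X$, and enlarging $C_1$ cannot shrink $X$. Thus each set $A\cap X$ stays inside $X$ and is never selected again, and the process terminates.

Let $\mathcal F_{\rm in}$ consist of the members outside the pool that lie in the final $X$, and let $\mathcal F_{\rm out}$ be the rest. The latter includes the pool. Properties 1 and 2 follow from the stopping rule. Every element of $X$ lies in all $h$ pool members, so $\mathcal F_{\rm in}$ has depth at most $d-h\le3d/4$.

The number of rounds is at most $|\mathcal F_{\rm in}|$. Moreover, $r\in X$ lies in $d-h\ge h$ members outside the pool, so $|\mathcal F_{\rm in}|\ge h$. The number of comparisons is therefore at most
$$|\mathcal F_{\rm in}|\Big(1+\tfrac34k(k+1)\Big)\le|\mathcal F_{\rm in}|(k+1)^2\le|\mathcal F_{\rm in}|\log^2d.\qquad\square$$

**Proof of Theorem 1.** We use induction on $m$. A family of depth 1 is laminar. If $d\ge2$, apply Lemma 2 and uncross the two smaller families separately. Properties 1 and 2 are preserved by unions and intersections, so the two resulting laminar families together are laminar.

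Let $d'$ be the depth of $\mathcal F_{\rm in}$. Since $1\le d'\le3d/4$,
$$3\log^3d-3\log^3d'\ge3\log(4/3)\log^2d\ge\log^2d.$$
The total number of comparisons is thus at most
$$|\mathcal F_{\rm in}|\big(\log^2d+3\log^3d'\big)+3|\mathcal F_{\rm out}|\log^3d\le3m\log^3d.$$

For the running time, store the degrees and doubly linked incidence lists of each current subfamily. A comparison, or the choice of $r$, takes $O(n)$ time. When an element enters $X$, scan its list to find the members that must be examined. Every member found is in the pool or ends in $\mathcal F_{\rm in}$. The scans, and the transfer of $\mathcal F_{\rm in}$ to new lists, therefore take $O(n|\mathcal F_{\rm in}|)$ time per application of Lemma 2. The same recursion gives the stated bound. $\square$

**Proof of Proposition 1.** On the ground set $\{0,1\}^d$, take the $d$ sets $\{v\mid v_i=1\}$. The all-ones vector stays in every member, so the final laminar family is a chain. The steps therefore form a comparator network that sorts every binary input, up to a fixed permutation of the outputs. By the zero–one principle [13], it sorts all $d!$ permutations. Distinct permutations cause distinct patterns of exchanges, so there are at least $\log d!\ge d\log(d/e)$ steps. Now take $m/d$ copies on disjoint ground sets. $\square$

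### A.2 Intersecting and Crossing Systems

**Proof of Theorem 2.** Choose one solution for each laminar subsystem and replace $K$ by their convex hull, so that $K$ is a polytope. Suppose the conclusion fails. By Helly's theorem, there are $q\le p+1$ sets $S_1,\dots,S_q\in\mathcal C$ with $\min_i g_x(S_i)<-\rho\epsilon$ for all $x\in K$. By the minimax theorem, some probability vector $y$ satisfies
$$\max_{x\in K}\sum_i y_i\,g_x(S_i)<-\rho\epsilon.\tag{2}$$
Since the inequality is strict, we may take $y$ rational.

Let $N=2n(p+1)$, and choose a positive integer $b$ such that all $bNy_i$ are integers. Let $\mathcal F$ contain $bNy_i$ copies of each $S_i$. It consists of $b$ copies of the family with multiplicities $\lfloor Ny_i\rfloor$, together with at most $b(p+1)$ further sets.

Apply Theorem 1 to each of the $b$ copies, using the same steps each time. This takes at most $3bN\log^3N$ steps. The results are identical, so their union is laminar. Insert the further sets by Lemma 1(ii), using at most $2nb(p+1)=bN$ steps.

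We reach a laminar family $\mathcal L$ in at most $\rho bN$ steps. By (1) and (2), $\sum_{S\in\mathcal L}g_x(S)<0$ for every $x\in K$. This contradicts the hypothesis. $\square$

**Proof of Corollary 1.** Write $\epsilon=\mathcal E_\cap[f]$. For laminar $\mathcal L$, let $z_{\mathcal L}\in[z(0),\infty]$ be the optimum at $\delta=0$ when only the constraints in $\mathcal L$ are kept. For any real $t\le\min_{\mathcal L}z_{\mathcal L}$, apply Theorem 2 with
$$K=\{x\in K_0\mid c^\top x\ge t\},\qquad g_x(S)=f(S)-a_S^\top x.$$
It gives $z(\rho\epsilon)\ge t$. Hence $z_{\mathcal L}\le z(\rho\epsilon)$ for some $\mathcal L$. The right side is finite because dual feasibility does not depend on $\delta$.

Take an optimal dual solution of this subsystem and extend it by zeros. Under the additional hypotheses, total unimodularity lets us choose it integral. $\square$

**Proof of Proposition 2.** Let $\Omega$ consist of the cells of a $k\times k$ grid and one further element $r$. Let $\mathcal C$ contain every nonempty subset $R$ of a row, and the complement $Q^c$ of every nonempty subset $Q$ of a column.

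Two members of the same type can cross only if they come from the same row or the same column, and then their union and intersection are again of that type. Members $R$ and $Q^c$ cross exactly when $|R|,|Q|\ge2$ and $R\cap Q$ is a cell $e$. In that case uncrossing gives $R\setminus\{e\}$ and $(Q\setminus\{e\})^c$. Hence $\mathcal C$ is a crossing family.

(1) Start with the $k$ rows and the complements of the $k$ columns. Every possible step deletes one cell from both its row set and its column set. When the family is cross-free, each remaining cell is alone in its row set or in its column set. So at most $2k$ cells remain.

(2) Let $a=k/4\ge1$, $f(R)=a$ and $f(Q^c)=a-|Q|$. The violation is 0 for crossing pairs of the same type and 1 for mixed pairs. When $x(\Omega)=0$, the constraints read
$$x(R)\le a,\qquad x(Q)\ge|Q|-a.$$

Given a cross-free subfamily, set $x_e=1$ on the cells of its sets $Q$ with $|Q|\ge2$, and $x_e=0$ on the other cells. Choose $x_r$ so that $x(\Omega)=0$. No $R$ in the subfamily with $|R|\ge2$ meets such a $Q$. Thus $x(R)\le1$ and $x(Q)\ge|Q|-1$ throughout the subfamily, and the subsystem is satisfied.

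For any $x$ with $x(\Omega)=0$, the slacks of the $k$ full rows and $k$ full columns sum to $2ka-k^2=-2ka$. One of them is therefore at most $-a$. $\square$

### A.3 General Inequalities

The *gap* of a function $g$ at $(A,B)$ is $g(A)+g(B)-g(A\cup B)-g(A\cap B)$. For pairwise disjoint $P,Q,C$, let $\Delta_g(P,Q\mid C)$ be the gap at $(C\cup P,\,C\cup Q)$. If $g$ is submodular, then
$$0\le\Delta_g(P',Q'\mid C)\le\Delta_g(P,Q\mid C)\qquad\text{for }P'\subseteq P,\ Q'\subseteq Q.\tag{3}$$
Indeed, $\Delta_g(P,Q\mid C)-\Delta_g(P',Q\mid C)=\Delta_g(P\setminus P',Q\mid C\cup P')\ge0$, and likewise for $Q$. We omit braces around small sets.

**The hidden violations.** Fix $q\ge2$. Let $V=\{0,1\}^{q+1}$, with elements written $(a,0)$ and $(a,1)$ for $a\in\{0,1\}^q$. A pair $\{(a,0),(b,1)\}$ has *type* 0 if $a=b$. Otherwise its type is the first coordinate in which $a$ and $b$ differ.

For $0\le t\le q$, let $R_t(S)$ be minus the number of pairs of type $t$ inside $S\subseteq V$. Set $R_{q+1}=0$. Each $R_t$ is submodular. Let
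$$F=R_1+\dots+R_q-R_0.$$

We have $\mathcal E[F]\le2$. To see this, note that the weights of the pairs in $F$ form a matrix with $1$ on the diagonal and $-1$ elsewhere. The violation at $(A,B)$ is the total weight of the pairs that join $A\setminus B$ to $B\setminus A$, and these pairs form two submatrices. A submatrix with side lengths $i\le j$ has sum at most $2i-ij\le1$.

**The auxiliary elements.** Let $W=W_0\cup W_1\cup W_2$ consist of new elements with the following integer labels, where $s_t=4+4^2+\dots+4^t$.

| Part | Elements | Labels |
|---|---|---|
| $W_0$ | $\gamma_1,\dots,\gamma_q$ | $s_1,\dots,s_q$ |
| $W_1$ | $\alpha_1,\dots,\alpha_q,\ \alpha_*,\ \alpha_\infty$ | $s_1,\dots,s_q,\ s_q-1,\ 4^{q+1}$ |
| $W_2$ | $\beta_0,\dots,\beta_{q+1}$ | $4^0,\dots,4^{q+1}$ |

For $w\subseteq W$, let $\ell_i(w)$ be the largest label in $w\cap W_i$, or 0 if there is none. Define the increasing function
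$$\theta(w)=\max\{\ell_0(w),\ \ell_1(w)+\ell_2(w)\}.$$
Each value $k$ of $\theta$ has a unique expansion $k=\sum_{t=0}^{q+1}k_t4^t$ with digits $k_t\in\{-1,0,1,2\}$. Put $H_k=\sum_tk_tR_t$. Adding $\ell_1$ and $\ell_2$ causes no carry, so
$$H_{\ell_1+\ell_2}=H_{\ell_1}+H_{\ell_2}.\tag{4}$$
We have $H_{s_q-1}=F$, and every other label gives a submodular function. Hence $\mathcal E[H_{\theta(w)}]\le2$ for all $w$.

Call a pair in $W$ *marked* unless it joins $W_1$ to $W_2$. Call a triple *marked* if it meets all three parts. Let $\nu(w)$ count the marked subsets of $w$. On $\Omega=V\cup W$, define
$$f(S\cup w)=H_{\theta(w)}(S)-L\,\theta(w)|S|-L'\nu(w)\qquad(S\subseteq V,\ w\subseteq W).$$
Here $L$ is four times the largest absolute value of the first term. Then $L'$ is four times the largest absolute value of the first two terms taken together.

**Lemma A.2.** *We have $\mathcal E[f]\le2$.*

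**Proof.** Consider the gap at $(S\cup w,\ S'\cup w')$. The gap of $-\nu$ counts the marked subsets of $w\cup w'$ that lie in neither $w$ nor $w'$. If there is one, the choice of $L'$ makes the gap of $f$ nonnegative.

Suppose there is none. Then either $w$ and $w'$ are nested, or one of $w\setminus w'$ and $w'\setminus w$ lies in $W_1$, the other lies in $W_2$, and $w\cup w'$ misses $W_0$. Let $k,k',k^-,k^+$ be the values of $\theta$ at $w,\ w',\ w\cap w',\ w\cup w'$. In both cases, using (4) in the second,
$$k+k'=k^-+k^+,\qquad H_k+H_{k'}=H_{k^-}+H_{k^+}.\tag{5}$$
The gap of $-\theta(w)|S|$ is therefore the nonnegative integer
$$(k-k^-)\,|S'\setminus S|+(k'-k^-)\,|S\setminus S'|.$$
If it is positive, the choice of $L$ makes the gap of $f$ nonnegative. If it is zero, one of the following holds.

- $k=k'=k^-=k^+$. The gap of $f$ is a gap of $H_k$, so it is at least $-2$.
- $k=k^-$ and $S\subseteq S'$, or symmetrically $k'=k^-$ and $S'\subseteq S$. The four terms cancel in pairs.
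- $S=S'$. The gap is zero by (5). $\square$

**Lemma A.3.** *There is a collection $\mathcal T$ of $O(q)$ sets such that every submodular $g$ satisfies $\max_{T\in\mathcal T}|g(T)-f(T)|=\Omega(2^q/q^2)$.*

**Proof.** Let $V_t=\{v\in V\mid v_t=1\}$ for $1\le t\le q+1$, and $P_t=\{v\in V\mid v_t=v_{q+1}\}$ for $1\le t\le q$. Let $\Lambda$ consist of the sets
$$\{\alpha_t\}\ (1\le t\le q),\qquad\{\beta_1\},\qquad\{\alpha_{t-1},\beta_t\}\ (2\le t\le q),\qquad\{\alpha_*,\beta_0\}.$$
Each $w\in\Lambda$ has $\theta(w)=s_t$ for some $t$. We call the following $O(q)$ triples *tests*.

- **(T1)** $(V_t,V\setminus V_t\mid w)$, for $1\le t\le q+1$ and $w\in\{\emptyset,W_1,W_2,W_1\cup W_2\}$.
- **(T2)** $(W_1,W_2\mid\emptyset)$ and $(W_1,W_2\mid V)$.
- **(T3)** $(P_t,V\setminus P_t\mid\beta_t)$ and $(V_t,V\setminus V_t\mid\beta_0)$, for $1\le t\le q$.
- **(T4)** $(\gamma_t,V\mid w)$ and $(w,V\mid\gamma_t)$, for $w\in\Lambda$ with $\theta(w)=s_t$.

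Every test has $\Delta_f=0$. For (T1) and (T2), $H_{\theta(w)}=0$ at the four sets $w$ involved, and both $\theta$ and $\nu$ are additive across $W_1$ and $W_2$. For (T3), $P_t$ separates no pair of type $t$, and $V_t$ separates no pair of type 0. For (T4), $\theta$ has the same value at $w$, $\gamma_t$ and $w\cup\gamma_t$. We also have
$$\Delta_f(V_{q+1},V\setminus V_{q+1}\mid\beta_0)=2^q.\tag{6}$$

Let $\mathcal T$ contain the four sets evaluated in each test and in (6). Suppose $g$ is submodular and $|g-f|\le\eta/4$ on $\mathcal T$. Then every test has $\Delta_g\le\eta$.

For $J\subseteq\{1,\dots,q+1\}$, let $U_J\subseteq V$ be the random set whose indicator is a uniformly random Boolean function of the coordinates in $J$. Thus $U_\emptyset$ is $\emptyset$ or $V$ with equal probability. The set $U=U_{\{1,\dots,q+1\}}$ is uniform, and $D=U_{\{1,\dots,q\}}$ is a uniform union of pairs of type 0. Define
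$$\tau(w)=\mathbb E\,g(U\cup w)-\mathbb E\,g(D\cup w).$$

*Step 1: $\tau(w)\ge0$ for every $w$.* Pass from $D$ to $U$ one pair $\{u,v\}$ of type 0 at a time. Conditional on the rest $C$ of the set, making $u$ and $v$ independent raises the expectation by $\frac14\Delta_g(u,v\mid C)\ge0$.

*Step 2: splitting.* Suppose $(P,V\setminus P\mid w)$ is a test. Let $Z,Z'$ be random subsets of $V$ such that $Z\cap P$ and $Z'\cap P$ have the same distribution, and so do $Z\setminus P$ and $Z'\setminus P$. By (3), $\Delta_g(S\cap P,S\setminus P\mid w)\in[0,\eta]$ for every $S\subseteq V$. Taking expectations at $Z$ and $Z'$ and subtracting gives
$$|\mathbb E\,g(Z\cup w)-\mathbb E\,g(Z'\cup w)|\le\eta.\tag{7}$$

This applies to $U_J$ and $U_{J\cup\{t\}}$ when $P=V_t$. It applies to $U$ and $D$ when $P=P_t$, because $P_t$ contains exactly one element of each pair of type 0. By (T1) with $t=q+1$, and by (T3),
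$$\tau(\emptyset)\le\eta,\qquad\tau(\beta_t)\le\eta\quad(1\le t\le q).\tag{8}$$
For $w=\beta_0$, use (7) $q$ times to replace $U$ by $U_{\{q+1\}}$, and $q$ times to replace $D$ by $U_\emptyset$. With (6), this gives
$$\tau(\beta_0)\ge\tfrac14\Delta_g(V_{q+1},V\setminus V_{q+1}\mid\beta_0)-2q\eta\ge2^{q-2}-(2q+1)\eta.\tag{9}$$

*Step 3: addition.* Let $Z$ be $U$ or $D$. By (T1) and (7), replacing $Z$ by $U_\emptyset$ changes each of the four terms of $\mathbb E\,\Delta_g(W_1,W_2\mid Z)$ by at most $(q+1)\eta$. By (T2), this expectation is thus at most $(4q+5)\eta$. For $\alpha\in W_1$ and $\beta\in W_2$, (3) now places $\mathbb E\,\Delta_g(\alpha,\beta\mid Z)$ in $[0,(4q+5)\eta]$. Subtracting the two choices of $Z$ and using $0\le\tau(\emptyset)\le\eta$, we obtain
$$|\tau(\{\alpha,\beta\})-\tau(\alpha)-\tau(\beta)|\le(4q+6)\eta.\tag{10}$$

*Step 4: equal labels.* Let $w\in\Lambda$ with $\theta(w)=s_t$. By (T4) and (3), the difference $g(S\cup w\cup\gamma_t)-g(S\cup w)$ varies by at most $\eta$ over $S\subseteq V$. So does $g(S\cup w\cup\gamma_t)-g(S\cup\gamma_t)$. Hence $|\tau(w)-\tau(\gamma_t)|\le2\eta$, and
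$$|\tau(w)-\tau(w')|\le4\eta\qquad\text{for }w,w'\in\Lambda\text{ with }\theta(w)=\theta(w').\tag{11}$$

*Step 5: two estimates of $\tau(\alpha_q)$.* By (8) and (11), $\tau(\alpha_1)\le\tau(\beta_1)+4\eta\le5\eta$. For $t\ge2$, (8), (10) and (11) give
$$\tau(\alpha_t)\le\tau(\{\alpha_{t-1},\beta_t\})+4\eta\le\tau(\alpha_{t-1})+(4q+11)\eta.$$
Thus $\tau(\alpha_q)\le q(4q+11)\eta$.

On the other hand, $\theta(\{\alpha_*,\beta_0\})=s_q$, and $\tau(\alpha_*)\ge0$ by Step 1. By (9), (10) and (11),
$$\tau(\alpha_q)\ge\tau(\alpha_*)+\tau(\beta_0)-(4q+10)\eta\ge2^{q-2}-(6q+11)\eta.$$
It follows that $\eta\ge2^{q-2}/(4q^2+17q+11)$. $\square$

**Proof of Theorem 3.** The restrictions of submodular functions to $\mathcal T$ form a convex cone. By Lemma A.3, its $\ell_\infty$-distance from the restriction of $f$ is $\delta=\Omega(2^q/q^2)$. By separation, there are coefficients with $\sum_{T\in\mathcal T}|a_T|=1$ such that $\sum_Ta_Tg(T)\ge0$ for all submodular $g$, while $\sum_Ta_Tf(T)\le-\delta$. Lemma A.2 gives $\kappa(|\mathcal T|)\ge\delta/2$. Since $|\mathcal T|=O(q)$ and $\kappa$ is nondecreasing, the lower bound follows.

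The inequality holds with equality for modular functions, including constants. Adding a suitable modular function therefore makes $f$ increasing with $f(\emptyset)=0$, without changing the violation or $\mathcal E[f]$.

For the upper bound, take any inequality as in Definition 3 and any $f$. The sets $S_1,\dots,S_m$ divide $\Omega$ into at most $2^m$ nonempty atoms. For a collection $\mathcal A$ of atoms, use the quadratic correction of [5] and put
$$f'(\mathcal A)=f\Big(\bigcup\mathcal A\Big)-\mathcal E[f]\binom{|\mathcal A|}2.$$
The correction adds at least $\mathcal E[f]$ to the gap at every incomparable pair, so $f'$ is submodular. Choose one representative from each atom, and let $g(S)$ be the value of $f'$ on the atoms whose representatives lie in $S$. Then $g$ is submodular and $|g(S_i)-f(S_i)|\le4^m\mathcal E[f]$ for all $i$. Hence $\sum_ia_if(S_i)\ge-4^m\mathcal E[f]$. $\square$

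**Proof of Corollary 2.** Take the inequality that gives the lower bound in Theorem 3. Write its left side as a nonnegative combination of gaps, omitting nested pairs, whose gaps vanish. Evaluating at $f$ shows that the multipliers sum to at least $2^{c_0m}$.

Fix a pair $(A,B)$ in the combination, and choose $u\in A\setminus B$ and $v\in B\setminus A$. The function that equals 1 when $u\in S$ and $v\notin S$, and 0 otherwise, is submodular and has gap 1 at $(A,B)$. Evaluating at this function shows that the multiplier of $(A,B)$ is at most $\sum_T|a_T|=1$. Hence at least $2^{c_0m}$ pairs occur. $\square$
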